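# Steering Through the Noise: The Exact Price of Differential Privacy for Algorithmic Collective Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who coordinate the data they give a platform can pull its model toward a target of their choosing. Solanki, Bhange, Aïvodji and Creager bounded the success of such a collective when the platform trains with Differentially Private Stochastic Gradient Descent (DP-SGD). Their bound concerns one strategy, has no converse, and certifies no progress once the norm of the privacy noise exceeds the clipping threshold. We determine the optimal success, including its leading constant, of an adaptive collective that can choose its clipped gradients. The result covers non-convex, high-dimensional models trained with many small steps. The optimal final distance to the target is proportional to the learning rate and does not depend on the initial distance. The matching converse holds for every strategy and every loss with a Lipschitz mean clipped gradient. We also determine the worst-case critical mass. In the small-noise regime, privacy raises it in proportion to the $4/3$ power of the noise multiplier.

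## 1 Introduction

Platforms learn from the people they serve, and this gives those people some leverage. Hardt et al. [6] formalized it as *Algorithmic Collective Action* (ACA), in which a fraction of the users modify their data to move the firm's model. Against gradient descent, a collective can cancel the other users' gradient and substitute one that leads to its target.

Privacy-preserving training interferes with this strategy. DP-SGD [1] caps each user's gradient and adds noise to every update. Solanki et al. [13] opened the study of ACA under DP-SGD with a lower bound on success, made up of a contraction term and a privacy penalty. A guarantee for one strategy cannot show how much of that penalty is unavoidable, or how many more members privacy obliges a collective to recruit.

This paper answers both questions. Clipping gives the collective a fixed budget per step, which it must divide between moving the model and undoing past noise. In high dimension these two tasks are nearly orthogonal, so their costs add in squares. Near the end of training, the collective can also leave the remaining movement to the other users' gradients and spend almost its whole budget on the noise.

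The contributions are the following.

- We replace the privacy penalty of [13] by the optimal one and prove a converse with the same leading constant (Theorem 3.1). We also reduce the penalty for the original strategy, with no added assumption (Proposition 3.3).
- We give a formula for the worst-case critical mass. Above it, the distance to the target stays bounded. Below it, the distance can grow linearly in time under every strategy (Theorem 4.1).
- We derive a $4/3$-power law for the extra membership that privacy requires, and show that it persists for smooth losses (Proposition 4.2).

## 2 Background

### 2.1 Collective Action

The firm trains a parameter $\theta\in\mathbb R^d$ with a loss $\ell(\theta;z)$ and learning rate $\eta$. Its data at step $t$ come from $\alpha\mathcal P_t^*+(1-\alpha)\mathcal P_0$. Here $\mathcal P_0$ is the base distribution, and $\mathcal P_t^*$ is chosen by a collective of size $\alpha\in(0,1)$.

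*Success and critical mass.* For a target $\theta^*$, success after $T$ steps is $S_T=-\|\theta_T-\theta^*\|$. The critical mass is the least $\alpha$ at which a required level of success is attainable. We write $R=\|\theta_0-\theta^*\|$.

*Gradient redirection.* The collective *redirects at $\theta$ with gain $B'$* if it makes the firm's gradient equal to $B'(\theta-\theta^*)$.

**Theorem 2.1 (Hardt et al. [6]).** *If the collective can redirect with a gain in $[B,1/\eta)$ at every point of the segment $[\theta_0,\theta^*]$, then noiseless gradient descent gives $S_T\ge-(1-\eta B)^TR$.*

### 2.2 Privacy-preserving Training

Let $\operatorname{clip}(u,C)=u\min\{1,C/\|u\|\}$. With batch size $b$, clipping threshold $C$ and noise multiplier $\sigma>0$, DP-SGD performs

$$
\theta_{t+1}=\theta_t-\eta\Big(\frac1b\sum_{i=1}^b g_{t,i}+sZ_t\Big),\qquad g_{t,i}=\operatorname{clip}(\nabla\ell(\theta_t;z_{t,i}),C),\qquad s=\frac{\sigma C}{b},
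$$

where the $Z_t$ are independent standard Gaussian vectors. Throughout, $\delta\in(0,1)$ is a failure probability. The bound we improve is the following, in the closed form derived in the appendix of [13].

**Theorem 2.2 (Solanki et al. [13, Theorem 3.1]).** *If the collective redirects the clipped batch gradient with gain at least $B$, then with probability at least $1-\delta$,*

$$
S_T\ge-(1-\eta B)^TR-s\,\Gamma_T\,\Delta_{d,\delta}, \tag{1}
$$

*where $\Gamma_T=(1-(1-\eta B)^T)/B$ and $\Delta_{d,\delta}=\sqrt d+\sqrt{2\log(1/\delta)}$.*

The statement in [13] assumes redirection on the segment, but its proof uses redirection at the noisy iterates. We read it in the second sense. Section 4 shows that the difference matters.

Clipped gradients have norm at most $C$, so $BR\le C$. The distance certified by (1) is therefore never smaller than

$$
R\,\min\{1,\ \sigma\sqrt d/b\}, \tag{2}
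$$

whatever the values of $\alpha$, $\eta$ and $T$.

## 3 Optimal Collective Action under Differential Privacy

### 3.1 Problem Setup

The $b$ slots of a batch are drawn independently of each other and of the past. Slot $i$ belongs to the collective with probability $\alpha_i$ and otherwise holds a draw from $\mathcal P_0$. The $\alpha_i$ average to $\alpha$. This covers both sampling from the mixture and batches with exactly $\alpha b$ members.

A *strategy* fills the members' slots with arbitrary data. It may use the whole past and the rest of the current batch, but not $Z_t$. The strategies we construct do not look at the current batch.

The mean contribution of non-members is

$$
f(\theta)=(1-\alpha)\,\mathbb E_{z\sim\mathcal P_0}\operatorname{clip}(\nabla\ell(\theta;z),C).
$$

As in [6, 13], the collective observes the model and knows the other users' gradient. We use two assumptions, neither of which involves convexity.

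- **(A1)** The field $f$ is $L$-Lipschitz.
- **(A2)** For every $\theta$ and every $u$ with $\|u\|\le C$, the collective can (measurably) choose a distribution whose mean clipped gradient at $\theta$ is $u$.

Clipping is nonexpansive, so (A1) holds if the base losses are $L$-smooth. Assumption (A2) holds when members submit gradients directly. It also holds for least squares with free features and labels: take feature $u$ and label $\langle u,\theta\rangle-1$. The converse arguments do not use (A2).

Define the collective's *budget* $a$, the *noise norm* $N$, and the *relative fluctuation* $\kappa$ by

$$
a=\alpha C,\qquad N=\frac{\sigma C\sqrt d}{b},\qquad \kappa=\Big(1+\frac{2\sqrt b}{\sigma}\Big)\sqrt{\frac{2\log(4T/\delta)}{d}}.
$$

A *plan of effort $G$* is a deterministic trajectory with

$$
\gamma_0=\theta_0,\qquad \gamma_{t+1}=\gamma_t-\eta\big(f(\gamma_t)+w_t\big),\qquad \|w_t\|\le G.
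$$

It describes what a collective with budget $G$ could do without noise. Redirection along the segment is one example, and it has $\|\gamma_T-\theta^*\|\le(1-\eta B)^TR$.

Finally, for $p>0$ let

$$
r(p)=\eta\,\frac{N^2+p^2}{2p},\qquad\text{the solution of}\qquad r^2=(r-\eta p)^2+\eta^2N^2. \tag{3}
$$

At this radius, an inward push of size $p$ balances one step of orthogonal noise. The function $r$ decreases on $(0,N]$ to its minimum $\eta N$.

### 3.2 Theoretical Results

Put $p_*=\min\{a,N\}$ and

$$
r_*=r(p_*)=\begin{cases}\dfrac{\eta C}{2}\Big(\dfrac{\sigma^2d}{\alpha b^2}+\alpha\Big),&\alpha b\le\sigma\sqrt d,\\[2mm] \dfrac{\eta\sigma C\sqrt d}{b},&\alpha b\ge\sigma\sqrt d.\end{cases}
$$

Let $n=r_*/(\eta p_*)\ge1$ be the number of steps needed to travel this distance with push $p_*$, and set

$$
\omega=\max\{\kappa,\ \eta Ln,\ n/T\}.
$$

Thus $\omega$ is small when the dimension is high, the steps are small and the run is long.

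**Theorem 3.1 (Optimal success).** *Assume (A1).*

*(a) Assume also (A2). Let $\beta\in(0,1)$, let $\gamma$ be a plan of effort $(1-\beta)a$, and suppose $\omega\le\beta^3/100$. Then some strategy achieves, with probability at least $1-\delta$,*

$$
S_T\ \ge\ -\underbrace{\|\gamma_T-\theta^*\|}_{\text{noiseless error}}-\underbrace{(1+\beta)\,r_*}_{\text{privacy penalty}}.
$$

*(b) For all $\theta_0$ and $\theta^*$, every strategy satisfies, with probability at least $1-\delta$,*

$$
S_T\ \le\ -(1-4\omega)\,r_*.
$$

Suppose the target is reachable without noise using a fixed fraction, less than one, of the budget. The two parts then show that the optimal success is $-(1+o(1))r_*$ as $\omega\to0$. This holds on each such instance separately.

For the redirecting plan, part (a) keeps the contraction term of (1) and replaces the penalty by $(1+\beta)r_*$. Unlike the floor (2), this penalty is proportional to $\eta$ and involves neither $R$ nor $B$.

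The next bound does not require $\omega$ to be small.

**Theorem 3.2 (Success from any plan).** *Assume (A1) and (A2), and let $\gamma$ be a plan of effort $G$. Suppose that $p\in(0,N]$ satisfies*

$$
\sqrt{G^2+p^2}+\kappa p+(1+\kappa)Lr(p)\le a.
$$

*Then some strategy achieves $S_T\ge-\|\gamma_T-\theta^*\|-(1+\kappa)r(p)$ with probability at least $1-\delta$.*

A collective that can do nothing except redirect also does better than (1).

**Proposition 3.3 (The original strategy).** *Let $0<B\le1/\eta$. Let $\mathcal E$ be the event that the clipped batch gradient is redirected at every step with a gain in $[B,1/\eta]$. Outside an event of probability at most $\delta$, the event $\mathcal E$ implies*

$$
S_T\ge-(1-\eta B)^TR-s\sqrt{\eta\Gamma_T}\,\Delta_{d,\delta}.
$$

This needs neither (A1) nor (A2), and rests on the standard fact that independent noises add in variance. It multiplies the penalty in (1) by $\sqrt{\eta/\Gamma_T}\le1$. The long-run penalty is then of order $\sqrt\eta$. Reaching order $\eta$ takes the new strategy of Theorem 3.1. All proofs are in Appendix A.

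*Role of the size $\alpha$.* The optimal penalty falls roughly as $1/\alpha$ until $\alpha=\sigma\sqrt d/b$. Beyond that point only the last step's noise remains, and further members do not help.

*Role of the noise multiplier $\sigma$.* For $\alpha b\ll\sigma\sqrt d$, the optimal penalty is quadratic in $\sigma$. The linear dependence in (1) presumes that the gain $B$ can be maintained at any distance from the target, which clipping prevents.

*Role of the clipping threshold $C$.* The penalty $r_*$ is exactly proportional to $C$. In the regime of Theorem 3.1, a larger threshold can help the collective only by enlarging the set of targets it can reach.

## 4 Privacy Cost Analysis

We now measure the cost of privacy in members. Let $\mathcal C(G,L)$ be the class of instances that satisfy (A1) and (A2) and have $\|f\|\le G$ on $[\theta_0,\theta^*]$.

Without noise, any budget $a>G$ eventually reaches the target. A constant field of norm $G$ defeats any budget $a<G$. The noiseless critical mass of the class is therefore $G/C$. Under DP-SGD, the role of $G$ is taken by

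$$
A=\min_{p>0}\Big\{\sqrt{G^2+p^2}+\eta L\,\frac{N^2+p^2}{2p}\Big\}. \tag{4}
$$

For $L>0$ the minimizer $p_0$ is unique and lies in $(0,N]$.

**Theorem 4.1 (Critical mass).** *Let $G\ge0$, $0<\eta L\le1$ and $d\ge4$.*

*(a) If $a\ge(1+\kappa)A+R/(\eta T)$, then on every instance in $\mathcal C(G,L)$ some strategy achieves $S_T\ge-(1+\kappa)r(p_0)$ with probability at least $1-\delta$.*

*(b) If $A\le(1-\alpha)C/4$, there is an instance in $\mathcal C(G,L)$, independent of $T$ and with continuously differentiable losses, on which every strategy satisfies, with probability at least $1-\delta$,*

$$
S_T\le-\eta T\Big[\Big(1-\frac2{\sqrt d}-\frac1T\Big)A-a-\frac{2\kappa N}{\sqrt T}\Big].
$$

*A sharp threshold.* Fix $G,L,\eta,N,C,R$ with $A\le C/5$. Let $T\to\infty$ and $\kappa\to0$, which forces $d\to\infty$. For $\alpha>A/C$, the collective keeps the distance bounded on every instance. For $\alpha<A/C$, there is an instance on which the distance grows linearly under every strategy. The worst-case critical mass is thus $A/C$.

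*Redirection on the segment is not enough.* Suppose $G<a<(1-2/\sqrt d)A$ in part (b). The collective can redirect the mean clipped gradient along the whole segment, with any sufficiently small gain. Yet its distance to the target diverges as $T\to\infty$. A hypothesis on the segment alone therefore cannot give a bound that is uniform in $T$.

*The $4/3$ law.* For $G>0$, put $\phi=(\eta LN^2/G^2)^{1/3}$. Appendix A.5 shows that for $\phi\le1$,

$$
-\frac{\phi^4}{2}\ \le\ \frac AG-1-\frac{3}{2^{5/3}}\,\phi^2\ \le\ \frac{\eta L\phi}{2}. \tag{5}
$$

When $\eta L\ll\phi\ll1$, privacy therefore raises the critical mass by

$$
\frac{A-G}{C}\ \sim\ \frac{3}{2^{5/3}}\Big(\frac CG\Big)^{1/3}\Big(\frac{\eta L\sigma^2d}{b^2}\Big)^{2/3}.
$$

This is proportional to $\sigma^{4/3}$. If $\sigma$ is inversely proportional to the privacy budget $\varepsilon$, as in the calibration of [1], it is proportional to $\varepsilon^{-4/3}$.

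The instance in Theorem 4.1(b) exploits the fact that clipped gradients need not form a gradient field, a phenomenon noted by Song et al. [14]. The exponent does not depend on this.

**Proposition 4.2 (Smooth losses).** *There is an absolute constant $c>0$ with the following property. Suppose that $d\ge4$, $0<\eta L\le\phi\le1$, $2G\le(1-\alpha)C$, $\kappa^2\le c\phi$ and*

$$
a\le G(1+c\phi^2).
$$

*Put $h=G\phi^2/L$. There is an instance in $\mathcal C(G,L)$ in which all non-members share one infinitely differentiable loss whose gradient is never clipped, and on which every strategy has $S_T\le-(R/2-h)$ with probability at least $1-\delta$.*

In the other direction, if $\kappa\le\phi$, Theorem 3.2 with $p=G\phi$ shows that the budget $G(1+4\phi^2)+R/(\eta T)$ achieves distance at most $2h$. So for $R\gg h$ and long runs, the extra budget required is of order $G\phi^2$ for smooth losses too.

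## 5 Discussion

### 5.1 What Privacy Takes from a Collective

Theorem 3.1(b) shows that the tension identified in [13] cannot be removed by better coordination, even by a collective that sees everyone else's data. Its size, however, depends on the learning rate. The usual privacy accounting for DP-SGD does not involve $\eta$, whereas $r_*$ and $A$ both increase with it. Two firms with the same privacy guarantee can thus leave their users very different amounts of influence.

### 5.2 Limitations

Like [6, 13], we study a collective that adapts at every step, and we measure success in parameter space. Assumption (A2) asks for more than the ability to produce one redirecting gradient. Without it, the converse results and Proposition 3.3 still apply. The constants are sharp only in the stated limits. For smooth unclipped losses we obtain the order of the extra critical mass, but not its constant. We report no experiments.

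## 6 Related Works

### 6.1 Collective Action

The framework and the redirecting strategy are due to Hardt et al. [6]. The private setting is due to Solanki et al. [13], the closest earlier work. Other extensions give statistical guarantees for one collective [5] or several [2] acting on a classifier. We know of no earlier converse that matches a success guarantee under DP-SGD.

### 6.2 Data Poisoning

Lu et al. [9] find thresholds on the poisoned fraction needed to make a target model a stationary point. Ma et al. [10] limit the effect of poisoning on any differentially private learner, with bounds that weaken exponentially in the number of poisoned records. Zhang et al. [15] cast online poisoning as stochastic optimal control, a viewpoint we share.

### 6.3 Stochastic Control

Several of our ingredients have precedents in control. Following a nominal trajectory while reserving input for feedback is the idea of tube-based control [11]. Comparing the state with the uncontrolled flow is related to the predicted miss of Beneš [3]. At $G=0$, equation (4) gives $A^2/N^2=(1+\eta L)^2-1$, the signal-to-noise threshold of Braslavsky et al. [4] for stabilizing a linear plant with a pole at $1+\eta L$. Law et al. [8], building on Hajek [7], show that a non-vanishing drift gives errors of the order of the step size. Our results add the optimal constant for nonlinear dynamics, converses against all adaptive strategies, and the threshold (4) for $G>0$.

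## 7 Conclusion

For high-dimensional DP-SGD with many small steps, a collective that can comfortably reach its target without noise can end at distance $(1+o(1))r_*$, and no closer. The worst-case critical mass rises from $G/C$ to $A/C$. Natural next questions concern collectives that must fix their data before training, and the sharp threshold for smooth unclipped losses.

## A Proofs

### A.1 Concentration and a One-Step Bound

Write

$$
\Lambda=\sqrt{2\log(4T/\delta)},\qquad \tau=s+2C/\sqrt b,\qquad\text{so that}\qquad \kappa N=\Lambda\tau.
$$

Let $\mathcal F_t$ be the history up to the formation of $\theta_t$. Let $\bar\theta_{t+1}=\theta_{t+1}+\eta sZ_t$ be the iterate before noise is added, and put $M(\theta)=\theta-\eta f(\theta)$. If $\eta L<1$, then $M$ is a bijection by the contraction principle, and

$$
\|M(\theta)-M(\theta')\|\ge(1-\eta L)\|\theta-\theta'\|. \tag{6}
$$

Call $D$ *$v$-subgaussian* if $\mathbb Ee^{\lambda D}\le e^{\lambda^2v^2/2}$ for all real $\lambda$. We use three standard facts.

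- **(F1)** If each term of a sum is $v_j$-subgaussian conditionally on the past, with $v_j$ deterministic, then the sum is $v$-subgaussian with $v^2=\sum v_j^2$. Each of its tails beyond $x$ has probability at most $e^{-x^2/(2v^2)}$.
- **(F2)** If $g$ is $K$-Lipschitz and $Z$ is standard Gaussian, then $g(Z)-\mathbb Eg(Z)$ is $K$-subgaussian and has variance at most $K^2$.
- **(F3)** [12, Theorem 3.5] If Euclidean martingale differences have norms bounded by constants $v_j$, then their sum has norm above $x$ with probability at most $2\exp(-x^2/(2\sum v_j^2))$.

For $Z$ standard Gaussian in $\mathbb R^j$, $z\in\mathbb R^j$ and $h\ge0$, the variance bound in (F2) gives

$$
\mathbb E\sqrt{h^2+\|z-\eta sZ\|^2}\ \ge\ \sqrt{h^2+\|z\|^2+\eta^2s^2(j-1)}. \tag{7}
$$

The following lemma limits what any strategy can do in one step.

**Lemma A.1.** *Fix any strategy and an $\mathcal F_t$-measurable vector $\nu$. There is a variable $D_t$, determined by $\mathcal F_t$ and the batch, that is $(\eta C\|\nu\|/\sqrt b)$-subgaussian given $\mathcal F_t$ and satisfies*

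$$
\langle\nu,\bar\theta_{t+1}-M(\theta_t)\rangle\ge-\eta a\|\nu\|+D_t.
$$

*Proof.* Set $\xi_i=-C\|\nu\|$ if slot $i$ belongs to the collective, and $\xi_i=-\langle\nu,g_{t,i}\rangle$ otherwise. In both cases $-\langle\nu,g_{t,i}\rangle\ge\xi_i$. Given $\mathcal F_t$, the $\xi_i$ are independent and bounded in absolute value by $C\|\nu\|$. Their average has mean $-a\|\nu\|-\langle\nu,f(\theta_t)\rangle$. Take $D_t=\frac\eta b\sum_i(\xi_i-\mathbb E[\xi_i\mid\mathcal F_t])$ and apply Hoeffding's lemma. ∎

### A.2 Tracking a Plan and Proof of Theorem 3.2

**Lemma A.2.** *Assume (A1) and (A2), and let $(\gamma_t,w_t)$ be a plan. Suppose that deterministic numbers $r_t>0$ and $p_t\in[0,r_t/\eta]$ satisfy, for all $t<T$,*

$$
r_{t+1}^2\ge(r_t-\eta p_t)^2+\eta^2N^2,\qquad \sqrt{\|w_t\|^2+p_t^2}+\kappa p_t+(1+\kappa)Lr_t\le a. \tag{8}
$$

*Then some strategy achieves $\|\theta_t-\gamma_t\|\le(1+\kappa)r_t$ for all $t\le T$, with probability at least $1-\delta$.*

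*Proof.* Put $B_t=p_t/r_t$ and

$$
\tilde u_t=w_t+f(\gamma_t)-f(\theta_t)+B_t(\theta_t-\gamma_t),\qquad u_t=\operatorname{clip}(\tilde u_t,a).
$$

The members draw independently from a distribution with mean clipped gradient $u_t/\alpha$, which exists by (A2). The batch gradient is then $f(\theta_t)+u_t+\zeta_t$. Here $\zeta_t$ is a sum of $b$ conditionally independent centered vectors, each of norm at most $2C/b$.

Starting from zero, define

$$
X_{t+1}=(1-\eta B_t)X_t-\eta sZ_t,\qquad Y_{t+1}=(1-\eta B_t)Y_t-\eta\zeta_t,\qquad v_{t+1}^2=(1-\eta B_t)^2v_t^2+\eta^2.
$$

The first condition in (8) gives $Nv_t\le r_t$ by induction. The gains are deterministic, so $X_t\sim\mathcal N(0,s^2v_t^2I_d)$. Likewise, $Y_t$ is a sum of martingale differences, indexed by step and slot, whose squared norm bounds total $4C^2v_t^2/b$.

By Jensen's inequality, (F2) and (F3), the three bounds

$$
\|X_t\|\le v_t(N+s\Lambda),\qquad \|w_t+B_tX_t\|\le\sqrt{\|w_t\|^2+B_t^2v_t^2N^2}+B_tv_ts\Lambda,\qquad \|Y_t\|\le\frac{2Cv_t\Lambda}{\sqrt b}
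$$

fail at a given time with total probability at most $4e^{-\Lambda^2/2}=\delta/T$. They are trivial at $t=0$, and the second is not needed at $t=T$. So they all hold with probability at least $1-\delta$. On that event,

$$
\|X_t+Y_t\|\le(1+\kappa)r_t,\qquad \|w_t+B_t(X_t+Y_t)\|\le\sqrt{\|w_t\|^2+p_t^2}+\kappa p_t.
$$

We claim that on this event $\theta_t-\gamma_t=X_t+Y_t$ for all $t\le T$. This holds at $t=0$. If it holds at $t$, then the last display, (A1) and (8) give $\|\tilde u_t\|\le a$. Hence $u_t=\tilde u_t$, and

$$
\theta_{t+1}-\gamma_{t+1}=(1-\eta B_t)(\theta_t-\gamma_t)-\eta\zeta_t-\eta sZ_t=X_{t+1}+Y_{t+1}.
$$

This proves the claim and the lemma. ∎

Theorem 3.2 follows by taking $p_t=p$ and $r_t=r(p)$. The first condition in (8) is then (3), and $\eta p\le\eta N\le r(p)$. ∎

### A.3 Proof of Theorem 3.1

**Part (a).** We first modify the plan so that its last steps need no effort. We then use those steps to shrink the tracking error.

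*A plan that ends with no effort.* Let $m=\lceil5n/\beta^2\rceil\le6n/\beta^2$ and $T_1=T-m$. The hypothesis on $\omega$ gives $m/T\le0.06\beta$ and $\eta Lm\le0.06\beta$.

Define $\pi_T=\gamma_T$ and $\pi_t=M^{-1}(\pi_{t+1})$. By (6),

$$
(1-\eta L)\|\pi_t-\gamma_t\|\le\|\pi_{t+1}-\gamma_{t+1}\|+\eta a.
$$

Hence $z=\pi_{T_1}-\gamma_{T_1}$ satisfies $\|z\|\le\eta am(1-\eta L)^{-m}\le\eta am/0.94$.

Set $\gamma'_t=\gamma_t+(t/T_1)z$ for $t\le T_1$, and $\gamma'_t=\pi_t$ for $t\ge T_1$. This plan has the same endpoints as $\gamma$. Its controls $w'_t$ vanish for $t\ge T_1$. For $t<T_1$,

$$
\|w'_t\|\le\|w_t\|+\frac{\|z\|}{\eta T_1}+L\|z\|\le(1-\beta)a+\frac{a}{0.94}\Big(\frac{0.06\beta}{0.94}+0.06\beta\Big)\le\Big(1-\frac{3\beta}4\Big)a.
$$

*The radii.* Put $p'=\beta p_*/2$ and $p''=(1-\beta/4)p_*$, and let $\bar r=r(p')$ and $\underline r=r(p'')$. Since $r(xp_*)\le r_*/x$ for $x\in(0,1]$,

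$$
\eta N\le\underline r\le\bar r\le2r_*/\beta,\qquad \underline r\le(1+\beta/3)r_*.
$$

Start from $r_0=\bar r$. For $t<T_1$, take $p_t=p'$ and $r_{t+1}=\bar r$. For $t\ge T_1$, take $p_t=p''$ and $r_{t+1}=\Phi(r_t)$, where $\Phi(x)=\sqrt{(x-\eta p'')^2+\eta^2N^2}$.

The map $\Phi$ is increasing on $[\underline r,\bar r]$ and fixes $\underline r$. Also $x^2-\Phi(x)^2=2\eta p''(x-\underline r)$. On this interval we therefore have $\underline r\le\Phi(x)\le x$ and

$$
x-\Phi(x)\ge\frac{\eta p''}{\bar r}(x-\underline r)\ge\frac{3\beta}{8n}(x-\underline r).
$$

The inequality $e^{-y}\le4/(ey)^2$ gives $e^{-15/(8\beta)}\le\beta^2/6$. Consequently,

$$
r_T\le\underline r+\bar r\,e^{-3\beta m/(8n)}\le\underline r+\bar r\,e^{-15/(8\beta)}\le(1+2\beta/3)r_*.
$$

*The budget.* We have $Lr_t\le2\eta Lnp_*/\beta\le\beta a/50$ and $\kappa\le\beta/100$. Thus $\kappa p_t+(1+\kappa)Lr_t\le\beta a/4$. In both phases $\|w'_t\|+p_t\le(1-\beta/4)a$, so (8) holds. Lemma A.2 now gives

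$$
\|\theta_T-\gamma_T\|\le(1+\beta/100)(1+2\beta/3)r_*\le(1+\beta)r_*.
$$

**Part (b).** The claim is trivial if $\omega\ge1/4$, so assume $\omega<1/4$. Then $\eta L<1$ and $2/d\le\kappa^2\le\omega$. Define $\pi_T=\theta^*$, $\pi_t=M^{-1}(\pi_{t+1})$ and $\rho_t=\|\theta_t-\pi_t\|$. Put

$$
\lambda=\frac{N^2-p_*^2}{N^2+p_*^2}=1-\frac1n,\qquad \mu=\frac{2p_*N}{N^2+p_*^2}=\frac{\eta N}{r_*}.
$$

Then $\lambda^2+\mu^2=1$ and $\mu N\le2p_*$. Checking the cases $p_*=a$ and $p_*=N$ gives $\mu N-\lambda a=p_*$.

Apply Lemma A.1 with the unit vector along $M(\theta_t)-\pi_{t+1}$, or with a fixed unit vector if this difference is zero. With (6), it gives

$$
q:=\|\bar\theta_{t+1}-\pi_{t+1}\|\ge(1-\eta L)\rho_t-\eta a+D_t.
$$

Given $\mathcal F_t$ and the batch, (7) and Cauchy–Schwarz show that the mean of $\rho_{t+1}$ is at least

$$
\sqrt{q^2+\eta^2N^2(1-1/d)}\ge\lambda q+\mu\eta N(1-1/d).
$$

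By (F2), the deviation of $\rho_{t+1}$ from this mean is conditionally $\eta s$-subgaussian. Writing $\varrho=\lambda(1-\eta L)$, we obtain

$$
\rho_{t+1}\ge\varrho\rho_t+\eta p_*(1-2/d)+E_t,
$$

where $E_t$ is $\eta\tau$-subgaussian given $\mathcal F_t$. Unrolling and using $\rho_0\ge0$,

$$
\rho_T\ge\eta p_*\Big(1-\frac2d\Big)\frac{1-\varrho^T}{1-\varrho}+\sum_{t<T}\varrho^{T-1-t}E_t.
$$

Now $1-\varrho\le(1+\eta Ln)/n$, $\varrho^T\le e^{-T/n}\le n/T$ and $\eta p_*n=r_*$. The first term is therefore at least $r_*(1-\omega)^2/(1+\omega)\ge(1-3\omega)r_*$.

By (F1), the sum is $(\eta\tau/\mu)$-subgaussian. With probability at least $1-\delta$ it is at least $-\eta\tau\Lambda/\mu=-\kappa r_*$. Since $S_T=-\rho_T$, the claim follows. ∎

### A.4 Proof of Proposition 3.3

Let $\tilde B_t$ be the realized gain until the first step at which redirection with a gain in $[B,1/\eta]$ fails. From that step on, and whenever $\theta_t=\theta^*$, let $\tilde B_t=B$. This gain is determined before $Z_t$. Starting from $X_0=X_0'=\theta_0-\theta^*$, define

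$$
X_{t+1}=(1-\eta\tilde B_t)X_t-\eta sZ_t,\qquad X'_{t+1}=(1-\eta B)X'_t-\eta sZ_t.
$$

On $\mathcal E$ we have $X_T=\theta_T-\theta^*$.

The law of $\|z-\eta sZ_t\|$ is a scaled noncentral chi distribution. It depends only on $\|z\|$ and is stochastically increasing in $\|z\|$. Since $0\le1-\eta\tilde B_t\le1-\eta B$, induction shows that $\|X'_t\|$ stochastically dominates $\|X_t\|$.

The vector $X'_T$ is isotropic Gaussian. Its mean has norm $(1-\eta B)^TR$, and its coordinate variance is

$$
s^2\eta^2\sum_{j<T}(1-\eta B)^{2j}\le s^2\eta\,\Gamma_T.
$$

The triangle inequality and (F2) finish the proof. ∎

### A.5 Proof of Theorem 4.1 and Equation (5)

**Part (a).** Uniform motion along the segment is a plan of effort $G+R/(\eta T)$ that ends at $\theta^*$. With $p=p_0$, the left side of the condition in Theorem 3.2 is at most $(1+\kappa)A+R/(\eta T)$. That theorem gives the claim.

**Part (b).** Let $(c_1,c_2)=(G,p_0)/\sqrt{G^2+p_0^2}$. The first-order condition in (4) is $c_2+Lr'(p_0)=0$. So $p_0$ also minimizes the convex function $c_2p+Lr(p)$, whose minimum is

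$$
H=N\sqrt{(c_2+\eta L)^2-c_2^2}.
$$

Hence $A=c_1G+H$ and $\eta LN\le H\le A$.

*The field.* Write $\theta=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, with $\theta_0=0$ and $\theta^*=(R,0)$. Put $\hat y=y/\|y\|$, with $\hat y=0$ at $y=0$. Let $\psi(\rho)=\min\{L\rho,H\}$, and define

$$
f(x,y)=\big(G+c_1\psi(\|y\|),\ -c_2\psi(\|y\|)\hat y\big). \tag{9}
$$

Both $\psi(\|y\|)$ and $\psi(\|y\|)\hat y=\operatorname{clip}(Ly,H)$ are $L$-Lipschitz. Since $c_1^2+c_2^2=1$, so is $f$. On the line $y=0$ we have $\|f\|=G$.

*Losses that produce it.* Put $\chi(\rho)=1-4c_1\psi(\rho)/((1-\alpha)C)$. This lies in $(0,1]$, because $c_1<1$ and $H\le(1-\alpha)C/4$. Let $\mathcal P_0$ give probabilities $\frac12,\frac14,\frac18,\frac18$ to four points with the respective losses

$$
\Big(\frac C2+\frac{2G}{1-\alpha}\Big)x,\qquad -\frac{4c_2}{1-\alpha}\int_0^{\|y\|}\psi(\rho)\,d\rho,\qquad -Cx\pm C\int_0^{\|y\|}\sqrt{\chi(\rho)^{-2}-1}\,d\rho.
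$$

The integrands are continuous and vanish at zero, so the losses are continuously differentiable. The first two have gradient norm at most $C$, since $G,H\le(1-\alpha)C/4$. The last two have gradient norm $C/\chi$, so their clipped gradients are $C(-\chi,\pm\sqrt{1-\chi^2}\,\hat y)$. Averaging and multiplying by $1-\alpha$ gives (9).

To satisfy (A2), add data points with the linear losses $\langle u,\theta\rangle$, $\|u\|\le C$, outside the support of $\mathcal P_0$.

*The drift.* The function $U(x,y)=c_2\|y\|-c_1x$ is convex and $1$-Lipschitz. Put $\tilde U=U+\eta\psi(\|y\|)$, which is $2$-Lipschitz. Substituting (9) gives

$$
U(M(\theta))=\tilde U(\theta)+\eta c_1G.
$$

Apply Lemma A.1 with the subgradient $(-c_1,c_2\hat y)$ of $U$ at $M(\theta_t)$. It yields

$$
U(\bar\theta_{t+1})\ge\tilde U(\theta_t)+\eta(c_1G-a)+D_t. \tag{10}
$$

Now condition on $\mathcal F_t$ and the batch. Let $q$ and $\rho$ be the norms of the $y$-components of $\bar\theta_{t+1}$ and $\theta_{t+1}$, and let $\bar\rho=\mathbb E\rho$. By (7), $\bar\rho\ge\sqrt{q^2+\eta^2N^2(1-2/d)}$. We claim that

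$$
c_2(\bar\rho-q)+\eta\psi(\bar\rho)\ge\eta H\sqrt{1-2/d}.
$$

If $\psi(\bar\rho)=H$, this follows from $\bar\rho\ge q$. Otherwise the left side equals $(c_2+\eta L)\bar\rho-c_2q$, and the claim follows from Cauchy–Schwarz and the identity $c_2^2+(H/N)^2=(c_2+\eta L)^2$.

By (F2), $\mathbb E\psi(\rho)\ge\psi(\bar\rho)-L\eta s\ge\psi(\bar\rho)-H/\sqrt d$. Also $\sqrt{1-2/d}\ge1-1/\sqrt d$ for $d\ge4$. Therefore

$$
\mathbb E\,\tilde U(\theta_{t+1})\ge U(\bar\theta_{t+1})+\eta H(1-2/\sqrt d).
$$

Combining this with (10), (F2) and $A=c_1G+H$ gives

$$
\tilde U(\theta_{t+1})\ge\tilde U(\theta_t)+\eta\big[(1-2/\sqrt d)A-a\big]+E_t,
$$

where $E_t$ is $2\eta\tau$-subgaussian given $\mathcal F_t$. By (F1), $\sum_{t<T}E_t\ge-2\eta\kappa N\sqrt T$ with probability at least $1-\delta$. Finally, $\tilde U(\theta_0)=0$, and $U(\theta^*)\le0$ implies

$$
\|\theta_T-\theta^*\|\ge U(\theta_T)-U(\theta^*)\ge\tilde U(\theta_T)-\eta A.
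$$

Summing the drift inequality proves part (b). ∎

**Equation (5).** Substitute $p=Gz$ and put $z_0=2^{-1/3}\phi$. Then

$$
\frac AG=\min_{z>0}\Big\{\sqrt{1+z^2}+\frac{z_0^3}{z}+\frac{\eta Lz}{2}\Big\}.
$$

Taking $z=z_0$ gives $A/G\le1+\frac32z_0^2+\eta L\phi/2$. For the lower bound, use

$$
\sqrt{1+z^2}\ge\sqrt{1-z_0^2}+z_0z,\qquad z_0z+\frac{z_0^3}{z}\ge2z_0^2,\qquad \sqrt{1-z_0^2}\ge1-\frac{z_0^2}2-\frac{z_0^4}2.
$$

These give $A/G\ge1+\frac32z_0^2-\phi^4/2$. Since $\frac32z_0^2=3\cdot2^{-5/3}\phi^2$, equation (5) follows. ∎

### A.6 Proof of Proposition 4.2

Keep the coordinates of Appendix A.5. The definitions and the hypothesis $\eta L\le\phi$ give

$$
Lh=G\phi^2,\qquad \eta N^2/h=G\phi,\qquad h\ge\eta N.
$$

*The loss.* For $k\in(0,1]$, put

$$
Q(y)=\frac{\|y\|^2}{1+\|y\|^2},\qquad \Psi(x,y)=Q(y)\sin\big(x-1-k\phi\sqrt{1+\|y\|^2}\big).
$$

The functions $Q$ and $\sqrt{1+\|y\|^2}$ have gradients and Hessians bounded in norm independently of $d$, and $0\le Q\le1$. Hence $\|\nabla\Psi\|$ and $\|\nabla^2\Psi\|_{\rm op}$ are at most an absolute constant $K\ge1$, uniformly in $k\phi\le1$. Fix $k=1/(32K)$ and $c=k^2/2$. Give every non-member the loss $F/(1-\alpha)$, where

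$$
F(\theta)=Gx+kLh^2\,\Psi(\theta/h).
$$

The gradient $\nabla F$ is $L$-Lipschitz, equals $(G,0)$ on the line $y=0$, and is everywhere within $kKG\phi^2$ of $(G,0)$. In particular $\|\nabla F\|\le2G\le(1-\alpha)C$. So no clipping occurs and $f=\nabla F$. Linear losses provide (A2) as before.

*The drift.* Define

$$
V(\theta)=x-h-k\phi\sqrt{h^2+\|y\|^2},\qquad W(\theta)=x-h-k\phi\sqrt{h^2+\|y\|^2+\eta^2N^2/2}.
$$

Both functions are concave, with gradient norm at most $\sqrt{1+k^2\phi^2}$, and $W\le V$. By (7) and $d\ge4$, the mean of $V(\theta_{t+1})$ given $\mathcal F_t$ and the batch is at most $W(\bar\theta_{t+1})$. Bound $W$ by its tangent plane at $\theta_t$, and apply Lemma A.1 with $\nu=-\nabla W(\theta_t)$. This gives

$$
V(\theta_{t+1})\le V(\theta_t)+\eta J(\theta_t)+E_t,\qquad J=\frac{W-V}{\eta}-\langle\nabla W,f\rangle+a\|\nabla W\|,
$$

where $E_t$ is $\sqrt2\,\eta\tau$-subgaussian given $\mathcal F_t$.

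The hypothesis on $a$ gives $a\|\nabla W\|\le G(1+2k^2\phi^2)$. Hence $J\le(2k^2+2kK)G\phi^2\le Lh/2$ everywhere, and so $\eta J\le h/2$.

Now consider the slab $-h\le V\le0$. We have

$$
f=(G,0)+kG\phi^2\big[\cos(V/h)\,Q(y/h)\,\nabla V+\sin(V/h)\,\big(0,(\nabla Q)(y/h)\big)\big].
$$

On the slab, $\cos(V/h)\ge\frac12$ and $\sin(V/h)\le0$. Moreover, $\langle\nabla W,\nabla V\rangle\ge1$ and $\langle\nabla W,(0,(\nabla Q)(y/h))\rangle\le0$. It follows that

$$
\langle\nabla W,f\rangle\ge G+\tfrac12kG\phi^2Q(y/h).
$$

If $\|y\|\ge h$, the last term is at least $kG\phi^2/4$. If $\|y\|\le h$, then $h\ge\eta N$ gives

$$
\frac{V-W}{\eta}\ge\frac{k\phi\,\eta N^2}{4\sqrt{5/2}\,h}\ge\frac{kG\phi^2}{8}.
$$

In either case $J\le(2k^2-k/8)G\phi^2\le-J_0$ on the slab, where $J_0=kG\phi^2/16$. Note that $\eta J_0\le h/4$.

*Crossing the slab.* Initially $V(\theta_0)\le-h$. Suppose that $V(\theta_t)\ge0$ for some $t\le T$. Let $t_1$ be the first such time, let $t_0<t_1$ be the last earlier time with $V(\theta_{t_0})\le-h$, and put $j=t_1-t_0$. All iterates strictly between these times lie in the slab. Therefore

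$$
\sum_{t=t_0}^{t_1-1}E_t\ge\frac h2+\eta J_0(j-1)\ge\frac h4+\eta J_0j\ge\sqrt{h\eta J_0j}.
$$

For each fixed pair $(t_0,t_1)$, (F1) bounds the probability that the sum is this large by

$$
\exp\Big(-\frac{hJ_0}{4\eta\tau^2}\Big)=\exp\Big(-\frac{k\phi\Lambda^2}{64\kappa^2}\Big)\le e^{-\Lambda^2}=\Big(\frac{\delta}{4T}\Big)^2,
$$

where we used $\kappa^2\le c\phi\le k\phi/64$. There are at most $T^2$ pairs, so $V(\theta_T)<0$ with probability at least $1-\delta$. Since $V(\theta^*)\ge R-2h$ and $V$ is $2$-Lipschitz, this implies $\|\theta_T-\theta^*\|\ge R/2-h$. ∎

### A.7 The No-Privacy Limit

Take $p=N$ in Theorem 3.2, and let $\sigma\to0$ and $b\to\infty$ with the other parameters fixed. Both $N$ and $\kappa N=\Lambda\tau$ tend to zero. The budget condition then eventually holds for every plan of effort $G<a$, and the penalty $\eta(N+\kappa N)$ vanishes. For a redirecting plan of such effort, the limiting bound is $S_T\ge-(1-\eta B)^TR$, the conclusion of Theorem 2.1.
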